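# Optimal Compression Matrices for Several Signal Powers: When to Mix Frequency Bins

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a compression matrix should read individual frequency bins or combine them when $M$ Gaussian signals with known spectra and unknown powers are observed through $K$ linear measurements. All covariances are assumed diagonal in the Fourier basis, and designs are computed at given nominal powers. For one power of interest, we find the minimum Cramér-Rao bound exactly, for all $K$ and $M$, through $K+1$ convex programs. An optimal matrix combines bins in at most $M-1$ rows. For $K\ge M$ it improves on the best selection of bins by a factor of up to $K/(K-M+1)$, which is sharp. For all powers jointly, under the determinant criterion, the answer is reversed: if $K\ge 5M-1$, every optimal matrix is equivalent to a selection of bins. A threshold linear in $M$ is necessary, since combining bins can be strictly better whenever $M\le K<4M/3-1$.**

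***Index Terms*—Compressive covariance sensing, sampler design, power estimation, optimal experimental design.**

## I. Introduction

This paper studies linear samplers for a superposition of stationary Gaussian signals whose spectral shapes are known and whose powers are not. The model arises in wideband spectrum sensing, where several standardized transmissions overlap in the band seen by a sub-Nyquist receiver [2].

Romero and López-Valcarce [1] considered one signal in noise and minimized the Cramér-Rao bound (CRB) for its power, at low and at high signal-to-noise ratio (SNR). They bound the Fisher information by that of a fractional selection of frequency bins. With at most two unknown powers, the best fractional selection is almost integral, so their samplers essentially read $K$ bins and discard the rest.

With more unknown powers, the best fractional selection can be far from integral. A compression matrix then has an option that a selection lacks: one row can add several bins. This spreads a measurement over the spectrum, but averages out the differences between the bins. We ask when the trade is favorable.

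Earlier exact designs that we know of concern a single covariance parameter [4] or a pair of hypotheses [5], and reduce to an eigenvalue problem. For several parameters, [3] determines how many measurements preserve identifiability, and [6] expresses the information lost by a given projection. Neither identifies the sampler with the best CRB. Choosing bins, on the other hand, is a classical experimental design problem [7], [8], which is NP-hard in general [9]. To our knowledge, its relation to the optimum over all compression matrices has not been determined.

We find that the answer depends on what is estimated. For one power, mixing bins turns the combinatorial problem into $K+1$ convex ones (Theorem 1), and its largest possible benefit is known exactly (Theorem 2). For all $M$ powers under the determinant criterion, mixing is strictly suboptimal once $K\ge5M-1$, whatever the spectra, the powers and the number of bins (Theorem 3). The order of this threshold is optimal (Theorem 4). We do not determine its constant in general.

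Several tools are borrowed. The construction in Sec. III uses the Schur-Horn theorem much as signature design for CDMA does [10], and the rounding in Theorem 2 is standard in experimental design, where the same ratio appears for A-optimality [11]. The curve used in Sec. IV joins the two conditionings of a determinantal process on one point [12], and we move along it in the spirit of pipage rounding [13].

Sec. II introduces the model. Secs. III and IV treat one power and all powers, respectively. Sec. V gives examples and Sec. VI concludes.

## II. Problem Formulation

Let $x\in\mathbb C^L$ be distributed as $\mathcal{CN}(0,\Sigma)$, with

$$\Sigma=WVW^H,\qquad V=\Lambda_0+\sum_{k=1}^M\theta_k\Lambda_k\succ0. \tag{1}$$

Here $W$ is the unitary inverse DFT matrix, the $\Lambda_k$ are known nonnegative diagonal matrices, and the powers $\theta_k\geq 0$ are unknown. Noise of known power enters through $\Lambda_0$, while noise of unknown power counts as one of the $M$ signals. Model (1) is exact for circulant covariances, and is the large-$L$ approximation used in [1] for Toeplitz ones.

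A *sampler* delivers $y=\Phi x$, where $\Phi\in\mathbb C^{K\times L}$ has rank $K$. Fix a nominal $\theta$, and let $P$ be the orthogonal projector onto the columns of $V^{1/2}W^H\Phi^H$. Every rank-$K$ projector $P=UU^H$ arises in this way, from $\Phi=U^HV^{-1/2}W^H$. We therefore identify samplers with projectors.

Let $D_k=V^{-1}\Lambda_k$. The *sensitivity* of bin $i$ is the vector $a_i\in\mathbb R^M$ with entries $(D_k)_{ii}$. We assume that the $L\times M$ matrix $A$ with rows $a_i^T$ has rank $M$, so that $\theta$ is identifiable before compression. Bangs' formula, used as in [1], gives the Fisher information matrix (FIM):

$$F(P)_{kl}=\operatorname{Tr}(PD_kPD_l),\qquad\text{i.e.,}\qquad F(P)=\sum_{i,j}|P_{ij}|^2a_ia_j^T. \tag{2}$$

We write $D(c)=\sum_kc_kD_k=\operatorname{diag}(Ac)$. Any nonnegative $A$ occurs in some model (1): take its columns as spectra, take $\theta$ small and positive, and choose $\Lambda_0$ so that $V=I$.

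A *selection* is a diagonal projector. It reads a set $S$ of bins and has FIM $\sum_{i\in S}a_ia_i^T$. Since bins of equal sensitivity are interchangeable, we say that $P$ *mixes* only if $P_{ij}\ne0$ for some pair with $a_i\ne a_j$.

**Lemma 1.** *For every orthogonal projector $P$,*

$$F(P)=\sum_iP_{ii}\,a_ia_i^T-\frac12\sum_{i,j}|P_{ij}|^2(a_i-a_j)(a_i-a_j)^T. \tag{3}$$

*If $P$ does not mix, it has the FIM of a selection of the same rank. If $P'\succeq P$ is another projector, then $F(P')\succeq F(P)$.*

*Proof:* Expanding (3) and using $\sum_j|P_{ij}|^2=P_{ii}$ gives (2). A projector that does not mix is block diagonal over the classes of bins of equal sensitivity. Each block has integer trace, and by (3) it suffices to select that many bins from the class. Finally, $c^TF(P)c=\|PD(c)P\|_F^2\le\|P'D(c)P'\|_F^2$. ∎

We will use two instances of the Schur-Horn theorem [14]. First, a vector with entries in $[0,1]$ and integer sum is the diagonal of a real orthogonal projector. Second, any real spectrum is that of a real symmetric matrix with constant diagonal.

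## III. Samplers for a Single Power

Suppose that $\theta_1$ is of interest and the other powers are nuisance parameters. Let $h=[1,0,\dots,0]^T$ and $\mathcal C=\{c\in\mathbb R^M:c_1=1\}$. The CRB for $\theta_1$ is the reciprocal of

$$\mathcal I(F)=\min_{c\in\mathcal C}c^TFc, \tag{4}$$

an expression that remains valid for singular $F\succeq0$. A vector $c\in\mathcal C$ attains this minimum if and only if $Fc$ is a multiple of $h$, and in that case $Fc=\mathcal I(F)h$.

We denote by $\mathcal I^\star_K$ the maximum of $\mathcal I(F(P))$ over all samplers of rank $K$, and by $\mathcal I_K^{\rm sel}$ the maximum over selections.

### A. Optimal Design

By (3), mixing loses no information along a direction $c$ if the mixed bins share the same value of $a_i^Tc$. Their sensitivities may otherwise be very different, and this freedom can be used to cancel the interferers.

**Lemma 2.** *Let $c\in\mathcal C$ and $z=Ac$. Suppose that $\pi\in[0,1]^L$ has an integer sum over each level set of $z$, and that $\sum_i\pi_iz_ia_i$ is a multiple of $h$. Then there is a projector $P$ with diagonal $\pi$ and $\mathcal I(F(P))=\sum_i\pi_iz_i^2$.*

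*Proof:* By the Schur-Horn theorem, there is a projector with diagonal $\pi$ that is block diagonal over the level sets of $z$. Then $P_{ij}(z_i-z_j)=0$ for all $i,j$, so (3) gives $F(P)c=\sum_i\pi_iz_ia_i$. Hence $c$ attains the minimum in (4). ∎

For $z\in\mathbb R^L$ and $0\le r\le K$, define

$$g_r(z)=\max_{|S_+|\le r,\ |S_-|\le K-r}\Big[\sum_{i\in S_+}(z_i)_+^2+\sum_{i\in S_-}(-z_i)_+^2\Big], \tag{5}$$

where $(t)_+=\max(t,0)$. This convex function is the energy of the $r$ most positive and the $K-r$ most negative entries of $z$.

**Theorem 1.** *For all $M\geq 1$ and $1\le K\le L$,*

$$\mathcal I_K^\star=\max_{0\le r\le K}\ \min_{c\in\mathcal C}\ g_r(Ac). \tag{6}$$

*The optimum is attained by a sampler in which all but at most $M-1$ rows read a single bin.*

*Proof:* We begin with the upper bound. Let $P$ have rank $K$ and $\mathcal I=\mathcal I(F(P))>0$. Let $c^\star$ attain (4), and put $B=PD(c^\star)P$. Then

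$$\operatorname{Tr}(BD(c))=c^TF(P)c^\star=\mathcal I=\|B\|_F^2\qquad\text{for all }c\in\mathcal C. \tag{7}$$

Let $r$ be the number of positive eigenvalues of $B$, so that at most $K-r$ are negative. The trace of a product of two Hermitian matrices is at most the inner product of their sorted spectra [14]. Together with the Cauchy-Schwarz inequality, this gives

$$\operatorname{Tr}(BD(c))\le\|B\|_F\,g_r(Ac)^{1/2}.$$

By (7), $g_r(Ac)\ge\mathcal I$ for every $c\in\mathcal C$.

For the converse, fix $r$. The order and signs of the entries of $Ac$ divide $\mathcal C$ into finitely many closed polyhedra. On each of them, $g_r(Ac)$ is the squared norm of a linear map. Since linear images of polyhedra are closed, the minimum in (6) is attained at some $c^\star$. Put $z=Ac^\star$.

Consider the pairs $(S_+,S_-)$ attaining (5) at $z$. We may delete from $S_+$ the indices with $z_i\le0$, and from $S_-$ those with $z_i\ge0$. This changes neither the value of the bracket nor its gradient in $c$, which equals $2\sum_{i\in S}z_ia_i$ with $S=S_+\cup S_-$. All the resulting sets $S$ have the same number of elements in each level set of $z$. They can differ only within two level sets, namely those where the positive and the negative entries are cut off.

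At a minimizer of a finite maximum of differentiable convex functions, some convex combination of the active gradients is normal to the affine constraint set. Let $\pi$ be the corresponding combination of the indicator vectors of the sets $S$. It satisfies the hypotheses of Lemma 2, with $\sum_i\pi_i\le K$ and $\sum_i\pi_iz_i^2=g_r(z)$. If the resulting sampler has fewer than $K$ rows, append linearly independent single-bin rows, which cannot decrease its information. This proves (6).

It remains to count the mixed rows. Vary $\pi\in[0,1]^L$ within the two cutoff level sets, preserving its sum over each of them and the $M-1$ equations $\sum_i\pi_iz_ia_{ik}=0$, $k\ge2$. Choose a vertex of this polytope. If it has $n>0$ fractional entries, lying in $\ell$ level sets, then $n\le M-1+\ell$. In each of these level sets, the fractional entries sum to an integer smaller than their number. They therefore account for at most $n-\ell\le M-1$ rows, whereas each entry equal to one is a single-bin row. ∎

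The bound is attained without asymptotics. Let $\zeta=V^{-1/2}W^Hx$, and note that $P\zeta$ is a function of $y$. If the true powers are $\theta'$, then $\zeta$ has covariance $I+D(\theta'-\theta)$. It follows from (7) that

$$\hat\theta_1=\theta_1+(\zeta^HB\zeta-\operatorname{Tr}B)/\mathcal I$$

is unbiased for every $\theta'$ and has variance $1/\mathcal I$ at the nominal $\theta$.

For $K\ge2$ we have $g_1(z)\ge\max_iz_i^2$, and so $\mathcal I_K^\star>0$. Two measurements thus suffice for unbiased estimation of one power, regardless of the number of interferers.

### B. Gain over Bin Selection

**Theorem 2.** *If $M\le K\le L$, then*

$$\mathcal I_K^\star\le\frac K{K-M+1}\,\mathcal I_K^{\rm sel}. \tag{8}$$

*For each $K\ge M\ge2$, no smaller constant is valid for all models (1). For $2\le K<M$, there are models with $\mathcal I_K^{\rm sel}=0<\mathcal I_K^\star$.*

*Proof:* Write $G(q)=\sum_iq_ia_ia_i^T$ and $n=K-M+1$. Let $p$ be $n/K$ times the diagonal of an optimal $P$. By (3), $\mathcal I(G(p))\ge(n/K)\mathcal I_K^\star$.

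Let $c$ attain (4) for $G(p)$. Every point $q$ of the polytope $\{q\in[0,1]^L:G(q)c=G(p)c\}$ has $\mathcal I(G(q))=\mathcal I(G(p))$. A vertex minimizing $\sum_iq_i$ has sum at most $n$ and at most $M$ fractional entries. Its support therefore has at most $n-1+M=K$ elements. Selecting $K$ bins that include this support proves (8).

For the other two claims, take $L=K+M-1$ and a small $\epsilon>0$. Use the following sensitivities, where $e_j$ is the $j$-th unit vector of $\mathbb R^{M-1}$:

- $K-1$ copies of $a^+=(1,\epsilon,2\epsilon,\dots,(M-1)\epsilon)$;
- one bin $a^-=(-1,1,\dots,1)$;
- auxiliary bins $a^{(j)}=(1,e_j/\epsilon)$, for $j=1,\dots,M-1$.

The negative entry is harmless. Adding the other columns of $A$ to the first makes $A$ nonnegative, and preserves the set $A\mathcal C$ and hence $\mathcal I$.

Apply Lemma 2 with $c=h$, so that $z_i=\pm1$. Give weight one to $a^-$, divide a weight $\mu$ equally among the copies of $a^+$, and give weight $\epsilon(1-j\epsilon\mu)$ to $a^{(j)}$. Then $\sum_i\pi_iz_ia_i$ is a multiple of $h$. For small $\epsilon$, some $\mu\in(0,K-1)$ makes the weights on $\{z_i=1\}$ sum to $K-1$. Thus $\mathcal I_K^\star\ge K$.

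Now consider any selection of $K$ bins. In (4), set $c_{j+1}=-\epsilon$ for each selected $a^{(j)}$, which cancels the contribution of that bin. The remaining nuisance coordinates of $c$ are free, and there are three cases:

- If at least two are free, they can cancel both $a^+$ and $a^-$.
- If exactly one is free, use it to cancel $a^+$ when $a^-$ is not selected. Otherwise use it to cancel $a^-$, which requires the value $1+O(\epsilon)$. This leaves $K-M+1$ copies of $a^+$, each contributing $1+O(\epsilon)$.
- If none is free, $K-M+1$ selected bins remain, each contributing $1+O(\epsilon)$.

Hence $\mathcal I_K^{\rm sel}\le(K-M+1)_+(1+O(\epsilon))$, which gives both claims. ∎

## IV. Samplers for All Powers

When all powers are of interest, we call a sampler *D-optimal* if it maximizes $\det F(P)$ among those of its rank. Such a sampler minimizes the volume of the CRB ellipsoid, and exists by compactness.

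The relaxation used in [1], which drops the last term of (3), cannot settle this problem. A fractional selection is in general strictly better than every integral one, and mixing might recover part of that gap. We therefore work directly with projectors.

### A. Many Measurements

The key fact is that a locally optimal sampler can mix only if one more measurement would be very valuable.

**Lemma 3.** *Let $P$ be a local maximizer of $\det F$ among projectors of rank $K$, with $F(P)\succ0$. If $P$ mixes, then some projector $P^+$ of rank $K+1$ satisfies $\det F(P^+)>\frac54\det F(P)$.*

*Proof:* Replacing every $a_j$ by $F(P)^{-1/2}a_j$ scales all determinants equally, so we may assume $F(P)=I$. Because $P$ mixes,

$$\sum_ia_i^T\sum_j|P_{ij}|^2(a_i-a_j)=\frac12\sum_{i,j}|P_{ij}|^2\|a_i-a_j\|^2>0.$$

Fix a bin $i$ for which the inner sum on the left is nonzero. Then $p=P_{ii}$ lies in $(0,1)$, and

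$$Pe_i/\sqrt p=\sqrt p\,e_i+\sqrt{1-p}\,w$$

for a unit vector $w\perp e_i$. Define

$$b=\sum_j|w_j|^2a_j,\qquad\delta=a_i-b=\frac1{p(1-p)}\sum_j|P_{ij}|^2(a_i-a_j)\ne0.$$

We now vary the weight of bin $i$. For $s\in[0,1]$, let

$$u_s=\sqrt s\,e_i+\sqrt{1-s}\,w,\qquad P_0=P-u_pu_p^H,\qquad P(s)=P_0+u_su_s^H.$$

The projector $P_0$ annihilates $e_i$ and $u_p$, and hence $w$. Thus $P(s)$ is a projector of rank $K$, with $P(p)=P$. Since $D_k$ is diagonal, $P_0D_ke_i=0$, and (2) gives

$$F(P(s))=F(P_0)+2(1-s)Z+(b+s\delta)(b+s\delta)^T, \tag{9}$$

where the matrix $Z_{kl}=\operatorname{Re}(w^HD_kP_0D_lw)$ is positive semidefinite. With $t=b+p\delta$, this becomes

$$F(P(p+\tau))=I+\tau E+\tau^2\delta\delta^T,\qquad E=t\delta^T+\delta t^T-2Z. \tag{10}$$

Consequently,

$$\log\det F(P(p+\tau))=\tau\operatorname{Tr}E+\tau^2\big(\|\delta\|^2-\tfrac12\|E\|_F^2\big)+O(\tau^3),$$

and local optimality requires

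$$\operatorname{Tr}E=0,\qquad\|E\|_F^2\ge2\|\delta\|^2. \tag{11}$$

The matrix $t\delta^T+\delta t^T$ has at most one positive eigenvalue, which does not exceed $2\|t\|\|\delta\|$. Since $Z\succeq0$, the same is true of $E$. Let $\lambda$ be the largest eigenvalue of $E$. The others are nonpositive and sum to $-\lambda$, so

$$\|E\|_F^2\le2\lambda^2\le8\|t\|^2\|\delta\|^2.$$

With (11) and $\delta\neq0$, this gives $\|t\|^2\ge1/4$. The trace condition also gives $t^T\delta=\operatorname{Tr}Z\ge0$. Therefore

$$\|a_i\|^2=\|t+(1-p)\delta\|^2>1/4.$$

Finally, let $P^+=P_0+ww^H+e_ie_i^H$. Its FIM is $F(P(0))+a_ia_i^T$, so (10) with $\tau=-p$ yields

$$\operatorname{Tr}\big(F(P^+)-I\big)=p^2\|\delta\|^2+\|a_i\|^2>1/4.$$

Since $P^+\succeq P$, the matrix $F(P^+)-I$ is positive semidefinite by Lemma 1. Hence $\det F(P^+)\ge1+\operatorname{Tr}(F(P^+)-I)>5/4$. ∎

**Theorem 3.** *If $5M-1\le K\le L$, no D-optimal sampler mixes. In particular, the best selection of $K$ bins is optimal among all $K\times L$ compression matrices.*

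*Proof:* We use downward induction on $K$. For $K=L$, the only projector is $I$.

Let $5M-1\le K<L$, and assume the claim for $K+1$. By Lemma 1, the largest determinant $\Delta$ in rank $K+1$ is attained by a selection $S$. Its FIM $F_S$ is nonsingular, because $A$ has rank $M$. Since $\sum_{i\in S}a_i^TF_S^{-1}a_i=M$, some $i\in S$ satisfies

$$\det(F_S-a_ia_i^T)=(1-a_i^TF_S^{-1}a_i)\,\Delta\ge\Big(1-\frac M{K+1}\Big)\Delta. \tag{12}$$

Thus any D-optimal $P$ of rank $K$ has $\det F(P)\ge\frac45\Delta>0$. If it mixed, Lemma 3 would give a projector of rank $K+1$ with determinant larger than $\Delta$, a contradiction. ∎

The proof does not use the signs of the sensitivities. Theorem 3 therefore holds for any smooth $M$-parameter family of positive diagonal matrices $V(\theta)$ with nonsingular uncompressed FIM, with $a_i=\nabla_\theta\log V_{ii}$. The unknowns may, for instance, be ARMA coefficients.

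### B. Few Measurements

For $K<M$, every selection has a singular FIM. One might expect mixing to stop helping as soon as $K\ge M$. The next result shows that the number of extra measurements must grow in proportion to $M$.

**Theorem 4.** *Let $M\le K<L$.*

*(a) If $K<4M/3-1$, there is a model (1) in which some sampler has a strictly larger determinant than every selection.*

*(b) If $K<2M-1$, there is a model (1) in which some D-optimal sampler mixes.*

*(c) If $L=K+1$, the range in (b) is exact: for $K\ge2M-1$, no D-optimal sampler mixes in any model (1).*

*Proof:* In (a) and (b) it suffices to take $L=K+1$, since bins of zero sensitivity can be appended. Put $d=L-M$ and $\eta=d/L$. In case (a) we have $\eta<1/4$, and we set $n=3$. In case (b) we have $\eta<1/2$, and we set $n=2$. In both cases $n\le M$ and $n\eta<1$. Let $\sigma=(-1,1,1)^T$.

We first construct $R\in\mathbb R^{L\times d}$ with orthonormal columns and all rows of squared norm $\eta$. Its first $n$ rows are $\sqrt\eta\,\sigma_i[1,0,\dots,0]$. The remaining block $R'$ must satisfy $R'^TR'=\operatorname{diag}(1-n\eta,1,\dots,1)$, and $R'R'^T$ must have constant diagonal $(d-n\eta)/(L-n)=\eta$. Since $L-n\ge d$, the Schur-Horn theorem provides such a block.

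Because $\eta<1$, a generic vector of $\ker R^T$ has no zero entry. Its first $n$ entries can be made positive by adding a multiple of $(2,1,1,0,\dots,0)$ when $n=3$, or of $(1,1,0,\dots,0)$ when $n=2$. Changing the signs of rows of $R'$ makes the other entries positive too. The $M$-dimensional space $\ker R^T$ then has a basis of positive vectors, which we take as the columns of $A$.

Any projector of rank $L-1$ has the form $P=I-qq^H$. With $\omega_i=|q_i|^2$, (2) becomes

$$F(P)=A^T(I-N)A,\qquad N=2\operatorname{diag}(\omega)-\omega\omega^T. \tag{13}$$

Therefore

$$f(\omega):=\frac{\det F(P)}{\det A^TA}=\det\big(I-N(I-RR^T)\big).$$

Every selection has $f=\eta$. Now let $\omega$ be supported on the first $n$ bins. Only the leading $n\times n$ block of $RR^T$ matters, so in both cases

$$f=\det(\Pi+\eta N\sigma\sigma^T)=(1-3\eta)\det\Pi+\eta\,\sigma^T\operatorname{adj}(\Pi)\sigma,$$

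where $N$ and $\Pi=I-N$ are restricted to the first three coordinates. Here $\Pi_{ii}=(1-\omega_i)^2$ and $\Pi_{ij}=\omega_i\omega_j$ for $i\neq j$. Writing $\kappa=\omega_1\omega_2\omega_3$ and using $\omega_1+\omega_2+\omega_3=1$, we find

$$\det\Pi=2\kappa,\qquad\operatorname{adj}(\Pi)_{ii}=2\kappa+\omega_i^2,\qquad\operatorname{adj}(\Pi)_{ij}=2\kappa-\omega_i\omega_j.$$

Substitution gives

$$f(\omega)=\eta+2\omega_2\omega_3\big[(1-2\eta)\omega_1-2\eta\big]. \tag{14}$$

If $\eta<1/4$, this exceeds $\eta$ for small positive $\omega_2$ and $\omega_3$, which proves (a).

For (b), take $\omega_1=\omega_2=1/2$. This sampler ties with every selection by (14). It mixes, because $a_1=a_2$ would require $\|R^T(e_1-e_2)\|^2=2$, whereas this quantity is $4\eta<2$. Either this sampler is D-optimal, or the optimum exceeds every selection and must mix by Lemma 1.

For (c), suppose that $P=I-qq^H$ is D-optimal and mixes, and normalize $F(P)=I$ as in Lemma 3. Put $\bar a=\sum_i\omega_ia_i$ and $v_i=a_i-\bar a/2$. Move a weight $\tau$ from bin $j$ to bin $i$, both in the support of $\omega$. By (13), the FIM becomes

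$$I-2\tau(v_iv_i^T-v_jv_j^T)+\tau^2(v_i-v_j)(v_i-v_j)^T.$$

The conditions corresponding to (11) are $\|v_i\|=\|v_j\|$ and

$$\|v_i-v_j\|^2\le2\|v_iv_i^T-v_jv_j^T\|_F^2=\|v_i-v_j\|^2\|v_i+v_j\|^2.$$

Thus $\|v_i+v_j\|\ge1$ whenever $v_i\ne v_j$. Such a pair exists, so the common norm exceeds $1/2$, and $\|v_i+v_j\|>1$ whenever $v_i=v_j$. Averaging over $i$ and $j$ gives

$$1<\sum_{i,j}\omega_i\omega_j\|v_i+v_j\|^2=2\sum_i\omega_i\|a_i\|^2-\|\bar a\|^2=\operatorname{Tr}(A^TA-I).$$

As $A^TA\succeq I$, it follows that $\det A^TA>2$. By (12) and $K+1\ge2M$, some selection of $K$ bins then has determinant larger than one, contradicting the optimality of $P$. ∎

## V. Numerical Example

Take $L=4$, a signal with spectrum $(0,1,1,0)$, an interferer with spectrum $(0,1,2,3)$, and white noise. All three powers are unknown, and we design for the signal power in the low-SNR limit $\theta=(0,0,1)$. By convexity and symmetry, it suffices to minimize (6) over vectors $Ac=(-\gamma,1-\gamma,1-\gamma,-\gamma)$. Denoting the DFT coefficients of $x$ by $\xi_i$, we obtain:

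| $K$ | CRB of best selection | Minimum CRB | Optimal outputs |
|---|---|---|---|
| 2 | $\infty$ | $2$ | $\xi_1+\xi_4,\ \ \xi_2+\xi_3$ |
| 3 | $14/9$ | $3/2$ | $\xi_1,\ \ \xi_4,\ \ \xi_2+\xi_3$ |
| 4 | $1$ | $1$ | all bins |

For $K=2$, the two outputs carry equal amounts of interference and of noise. Half the difference of their energies is an unbiased estimate that attains the bound.

For the determinant criterion, let $L$ be even and $K=M=L-1$. Let signal $k$ occupy bins $k$ and $k+1$ equally, in white noise of known power, again in the low-SNR limit. The columns of $A$ span the orthogonal complement of $(1,-1,1,-1,\dots)$, so dropping any one bin retains a fraction $1/L$ of the uncompressed determinant. Dropping one *time sample* instead gives $\omega_i=1/L$ in (13), and retains the fraction $(1-1/L)(1-2/L)^{L-2}$. For $L=80$, this is about 11 times more than any selection achieves.

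## VI. Conclusions

For signals with a common Fourier eigenbasis, the value of mixing bins depends on the estimation goal. For one power among interferers, the optimal sampler follows from convex programs and needs at most $M-1$ mixed rows. For $K\ge M$, its CRB is smaller than that of the best selection by a factor of up to $K/(K-M+1)$. For joint estimation under the determinant criterion, bin selection is exactly optimal once $K\ge5M-1$.

The smallest $K$ from which selection is always D-optimal thus lies between $4M/3-1$ and $5M-1$. The smallest $K$ from which no D-optimal sampler mixes lies between $2M-1$ and $5M-1$. The exact constants remain open.
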